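# From Markov blankets to Bayesian networks under selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a Bayesian network is the size of its largest family, that is, a node together with its parents. Suppose that a distribution on $n$ observed variables is faithful to a DAG with arbitrary latent and selection variables, and that some network of width at most $k$ on the observed variables represents it. For every integer $1\le t\le k$, we find a representing network of width at most $k^2/t$ with $O(n^{t+2})$ exact conditional independence tests. No bound on the Markov blankets is needed. Conversely, for fixed $t$ and $k\ge 3(t+1)$, reaching width $k^2/(7t)$ takes $\Omega(n^t)$ tests. For large $t$, under the randomized Exponential Time Hypothesis, it takes time $n^{\Omega(t)}$ even when the distribution is a Gaussian given by its precision matrix. Hence the best width that a fixed polynomial number of tests can guarantee is $\Theta(k^2)$.

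## 1 Introduction

The Markov blanket of a variable is the smallest set of other variables that shields it from the rest [Pearl, 1988]. Local-to-global structure learners estimate the blankets first and then assemble them into a Bayesian network. The assembly can fail, because the blankets of a directed acyclic graph (DAG) must form a moral graph. Morality is NP-complete to decide [Verma and Pearl, 1993]. The manuscript *Weak recursively simplicial graphs*, a version of which is [Li *et al.*, 2019], characterizes moral graphs by a process that removes a simplicial node together with some edges among its neighbours. It proposes to repair inconsistent blankets by adding edges along an elimination ordering.

A repair helps structure learning only if the resulting network still represents the distribution and has small families. This paper determines, up to a constant factor, how small the families can be made with a given number of independence tests. We assume that the distribution is faithful to a DAG with latent and selection variables [Richardson and Spirtes, 2002]. In this model, selection is the only way for exact blankets to be inconsistent with every DAG (Remark 1).

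The model includes all faithful Markov networks. For those, the least width is the treewidth plus one, and the graph can be read off with $O(n^2)$ tests. In general, eliminating a variable can also erase edges, so the least width can be far below the treewidth. Which edges are erased can only be found by further tests. Trying every parent set of a network of width $k$ takes about $n^{k+1}$ of them.

[Chickering *et al.*, 2004] proved that minimizing the number of parameters is NP-hard with latent variables. [Claassen *et al.*, 2013] allow selection and use $n^{O(d)}$ tests, where $d$ is the degree of the ancestral graph. That degree is not bounded in terms of the width. [Akbari *et al.*, 2021] eliminate variables using their blankets. Their recursion needs a removable variable at every stage, and no node of a chordless undirected cycle is removable. Our hard instances contain such cycles. For fully observed DAGs, [Squires *et al.*, 2020] use minimum-degree elimination and its variants as heuristics, while [Shiragur *et al.*, 2024] and [Franquesa Monés *et al.*, 2026] study what a limited number of tests can reveal. We know of no earlier guarantee under selection that depends only on the optimal width $k$ and uses a fixed polynomial number of tests.

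We prove three theorems. First, $O(n^{t+2})$ tests give width at most $k^2/t$ for $1\le t\le k$. Second, for fixed $t$ and $k\ge3(t+1)$, going below $\frac{k-1}{2}\lfloor\frac{k}{t+1}\rfloor$ takes $\Omega(n^t)$ tests. The ratio of these two widths is less than 7, and tends to 2 as $t$ and $k/t$ grow. Third, for large $t$ and under the randomized Exponential Time Hypothesis (ETH), a time bound of $n^{\Omega(t)}$ holds for all algorithms that are given a faithful Gaussian explicitly.

As a consequence, suppose that a binary distribution in this model has a network with tables of polynomial size. Finding a representing network by independence tests then costs $n^{\Theta(\sqrt{\log n})}$ in the worst case, counting both the tests and the table entries of the output.

## 2 Preliminary

Throughout, $\mathcal P$ is a distribution on a set $V$ of $n$ observed variables. A *test* asks whether $X\perp X'\mid Z$ holds in $\mathcal P$, for disjoint $X,X',Z\subseteq V$. It is answered correctly at unit cost. Logarithms have base 2.

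**Definition 1** The **family** of a node in a DAG consists of the node and its parents. The **width** of the DAG is the size of its largest family. Its **moral graph** joins every two nodes that lie in a common family.

**Definition 2** A DAG on $V$ is an **I-map** of $\mathcal P$ if each variable is independent of its non-descendants given its parents. The least width of an I-map is denoted by $w(\mathcal P)$.

**Definition 3** Let $D$ be a DAG whose nodes include $V$, and let $S$ be a set of **selection nodes** outside $V$. All other nodes are **latent**. We call $\mathcal P$ **faithful** to $(D,S)$ if $X\perp X'\mid Z$ holds exactly when $Z\cup S$ d-separates $X$ from $X'$ in $D$. We call $\mathcal P$ **selection-faithful** if it is faithful to some such pair, where $S$ may be empty.

The learner knows nothing about $D$ or $S$, and their sizes are unrestricted.

**Definition 4** For $W\subseteq V$, the **blanket graph** $G_W$ has node set $W$ and joins $u,v$ unless $u\perp v\mid W\setminus\{u,v\}$. The set of neighbours of $v$ in $G_W$ is $B_W(v)$, and $B_W[v]=B_W(v)\cup\{v\}$.

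**Definition 5** Let $M$ be a graph and $W$ a set of its nodes. The **torso** $M\langle W\rangle$ is the graph on $W$ that joins $u,v$ when $M$ has a $u$–$v$ path with no interior node in $W$.

Note that $M\langle W\rangle\langle W'\rangle=M\langle W'\rangle$ for $W'\subseteq W$.

From now on, $\mathcal P$ is faithful to $(D,S)$. We write $\mathrm{An}(Z)$ for $Z$ together with its ancestors in $D$. Let $M_W$ be the moral graph of $D[\mathrm{An}(W\cup S)]$ with the nodes of $S$ deleted. Then $M_{W'}\subseteq M_W$ whenever $W'\subseteq W$.

For $W=X\cup X'\cup Z$, the moralization criterion of [Lauritzen *et al.*, 1990] says that $X\perp X'\mid Z$ if and only if $Z$ separates $X$ from $X'$ in $M_W$. Therefore

$$G_W=M_W\langle W\rangle, \tag{1}$$

$$X\perp X'\mid Z\iff G_{X\cup X'\cup Z}\text{ has no edge between }X\text{ and }X'. \tag{2}$$

In particular, $B_W(v)$ is the Markov blanket of $v$ in the marginal on $W$.

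**Definition 6** The **tails** of an ordering $\alpha=(v_1,\dots,v_n)$ of $V$ are the sets $W_i=\{v_i,\dots,v_n\}$. The DAG $D_\alpha$ gives $v_i$ the parents $B_{W_i}(v_i)$. The **width** of $\alpha$ is that of $D_\alpha$.

**Lemma 1** *Every $D_\alpha$ is an I-map. Every I-map contains $D_\alpha$ for any ordering $\alpha$ that lists its children before their parents.*

*Proof* By (2), $v_i$ is independent of the other later variables given $B_{W_i}(v_i)$. This ordered Markov property is equivalent to being an I-map [Lauritzen *et al.*, 1990]. Conversely, in an I-map ordered as stated, $v_i$ is independent of the other later variables given its parents. By (2), these parents include $B_{W_i}(v_i)$. □

**Definition 7** A **tree decomposition** of a graph assigns a **bag** $\beta(q)$ of nodes to each vertex $q$ of a tree $\mathcal T$. Every edge must lie in a bag, and the bags containing a node $u$ must form a non-empty subtree $\mathcal T_u$.

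We use two standard facts. First, a graph $H$ has a tree decomposition with bags of size at most $b$ if and only if it has an ordering in which each $v_i$ has fewer than $b$ neighbours in $H\langle W_i\rangle$. The ordering can be obtained from the decomposition in polynomial time. Second, if $\mathcal T_u$ and $\mathcal T_v$ lie on opposite sides of a tree edge $pq$, then every $u$–$v$ path meets $\beta(p)\cap\beta(q)$.

## 3 Light and stable sets

Fix integers $k\ge w(\mathcal P)$ and $1\le t\le k$. Let $U=V\cap\mathrm{An}(S)$ be the set of observed causes of selection. This section shows that eliminating variables with small blankets removes all of $V\setminus U$. It may also remove part of $U$, and we bound the damage that this causes.

For a component $C$ of $M_W-W$, let $\partial C\subseteq W$ be its set of neighbours in $M_W$.

**Definition 8** A set $W\subseteq V$ is **light** if $|\partial C|\le k$ for every component $C$ of $M_W-W$.

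**Lemma 2** *The set $V$ is light. Moreover, the family in $D$ of any $z\in V$ contains at most $k$ observed nodes.*

*Proof* Suppose that $K\subseteq V$ is a clique of $G_W$ for every $W\supseteq K$. In any ordering $\alpha$, the first node of $K$ has all of $K$ in its family in $D_\alpha$. Hence $|K|\le k$ by Lemma 1.

The observed part of the family of $z$ has this property, because it is a clique of $M_W$ whenever $z\in W$.

Now let $K=\partial C$ for a component $C$ of $M_V-V$. Each node of $C$ has a directed path to $V\cup S$. This path stays in $C$ until it first reaches $V\cup S$, which it does in $K\cup S$. Thus $C\subseteq\mathrm{An}(K\cup S)$.

Every edge of $M_V$ with an end in $C$ comes from the family of a node in $C\cup K\cup S$. All these edges therefore belong to $M_W$ when $W\supseteq K$. By (1), $K$ is then a clique of $G_W$. □

**Lemma 3** *Let $W$ be light.*

*(a) If $x\in W$ and $|B_W[x]|\le k$, then $W\setminus\{x\}$ is light.*

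*(b) If $W\not\subseteq U$, then some $z\in W\setminus U$ has $|B_W[z]|\le k$.*

*Proof* (a) Put $W'=W\setminus\{x\}$. The component of $M_W-W'$ that contains $x$ has neighbour set $B_W(x)$. Every other component is a component of $M_W-W$. So each component has at most $k$ neighbours. Passing to the subgraph $M_{W'}$ can only shrink or split components and remove neighbours.

(b) Choose $z\in W\setminus U$ with no proper descendant in $W\setminus U$. It has no descendant in $U\cup S$ either, since $z\notin U$. Hence $z$ has no child in $\mathrm{An}(W\cup S)$. Its neighbours in $M_W$ are its parents outside $S$, and they form a clique.

If all these parents lie in $W$, then $B_W[z]$ is the observed part of the family of $z$, and Lemma 2 applies. Otherwise, those outside $W$ lie in a single component $C$ of $M_W-W$. Both $z$ and its parents in $W$ belong to $\partial C$, and $z$ is adjacent to no other component. Thus $B_W[z]=\partial C$, which has at most $k$ nodes. □

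**Remark 1** If $S=\emptyset$, then $G_V$ is moral. To see this, let $\alpha$ list descendants in $D$ before their ancestors. Each tail $W$ contains all its observed ancestors, so $G_W\subseteq G_V$. The proof of (b) then shows that each family of $D_\alpha$ is a clique of $G_V$. Since $D_\alpha$ is an I-map, its moral graph also contains $G_V$. In contrast, every graph is a blanket graph under selection: give each edge a selection node whose parents are its ends.

Next, we describe what happens inside $U$. Write $M=M_\emptyset$.

**Lemma 4** *(a) If $W\subseteq U$, then $M_W=M$ and $G_W=M\langle W\rangle$.*

*(b) For every $W\subseteq V$, we have $G_{W\cap U}\subseteq G_W$.*

*(c) $G_U$ has a tree decomposition with bags of size at most $k$.*

*Proof* Part (a) holds because $\mathrm{An}(W\cup S)=\mathrm{An}(S)$. For (b), the graph $M$ has no node in $V\setminus U$. So a path of $M$ whose interior avoids $W\cap U$ is a path of $M_W$ whose interior avoids $W$.

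For (c), take an ordering of $V$ of width at most $k$ and restrict it to $U$. By (a) and (b), each tail satisfies $G_U\langle W_i\cap U\rangle=G_{W_i\cap U}\subseteq G_{W_i}$. Hence each $v_i\in U$ has fewer than $k$ neighbours in that torso. □

Eliminating nodes of $U$ creates edges, and these can increase the treewidth. The following definition asks that no edge can be removed again by restoring a few variables.

**Definition 9** A set $W$ is **$t$-stable** if every edge of $G_W$ is an edge of $G_{W\cup T}$ for every $T\subseteq V\setminus W$ with $|T|<t$.

Every set is 1-stable. The next lemma is a quantitative form of the principle that two highly connected nodes must share a bag, which is used in [Bodlaender, 1996].

**Lemma 5** *If $W\subseteq U$ is light and $t$-stable, then $G_W$ has a tree decomposition with bags of size at most $k^2/t$.*

*Proof* Take the decomposition $(\mathcal T,\beta)$ of $G_U$ from Lemma 4, and start with the bags $\beta(q)\cap W$. For each edge $uv$ of $G_W$ with $\mathcal T_u\cap\mathcal T_v=\emptyset$, choose an end $u$. Add it to every bag on the shortest tree path from $\mathcal T_u$ to $\mathcal T_v$. The result is a tree decomposition of $G_W$.

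For $y\in U\setminus W$, let $C_y$ be its component in $M-W$. We claim that if $u$ is newly added at $q$, then $u\in\partial C_y$ for at least $t$ nodes $y\in\beta(q)\setminus W$.

Let $uv$ be the edge responsible, and let $p$ be the neighbour of $q$ towards $\mathcal T_u$. Then $u\notin\beta(q)$ and $v\notin\beta(p)$, and the two subtrees lie on opposite sides of $pq$. So every $u$–$v$ path in $G_U$ has an interior node in $\beta(q)$. Put

$$T=\{y\in\beta(q)\setminus W : u\in\partial C_y\}.$$

Suppose that $uv$ is an edge of $G_{W\cup T}$. Since $W\cup T\subseteq U$, there is a $u$–$v$ path in $M$ whose interior avoids $W\cup T$. Its observed nodes form a path in $G_U$, so it has an interior node $y\in\beta(q)\setminus W$. The whole interior lies in $C_y$, so $u\in\partial C_y$. This gives $y\in T$, a contradiction. Hence $uv$ is missing from $G_{W\cup T}$, and stability gives $|T|\ge t$, as claimed.

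Since $W$ is light, each $\partial C_y$ has at most $k$ nodes. Counting the pairs $(u,y)$ shows that the new bag at $q$ has size at most

$$|\beta(q)\cap W|+\frac kt\,|\beta(q)\setminus W|\le\frac{k^2}{t}.\qquad\square$$

## 4 Complexity

Lemma 5 needs a set that is light, stable and contained in the unknown set $U$. Restoring variables can destroy lightness. Algorithm 1 therefore protects the restored variables and restarts the elimination. A smallest set that removes an edge turns out to lie in $U$, an instance of the rule that minimal separators consist of ancestors [Claassen and Heskes, 2011].

**Algorithm 1** Elimination with protected variables

```
Require: independence tests for P; integers 1 ≤ t ≤ k with w(P) ≤ k
  R = ∅                                          ▷ protected variables
  loop
    W = V;  α = empty list
    while some x ∈ W \ R has |B_W[x]| ≤ k do
      append x to α;  W = W \ {x}
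    end while
    if W is t-stable then
      find a tree decomposition of G_W with bags of size ≤ k²/t
      append the corresponding ordering of W to α
      return D_α
    end if
    T = a smallest subset of V \ W such that
        some edge of G_W is missing from G_(W ∪ T)
    R = W ∪ T
  end loop
```

**Theorem 1** *Let $\mathcal P$ be selection-faithful with $w(\mathcal P)\le k$, and let $1\le t\le k$. Algorithm 1 makes $O(n^{t+2})$ tests and returns an I-map of width at most $k^2/t$. It runs in time $n^{t+O(1)}+f(k)n$ for a computable function $f$.*

*With an approximate tree decomposition, the same number of tests gives either*

- *width at most $2k^2/t$ in time $n^{t+O(1)}+2^{O(k^2/t)}n$, or*
- *width $O\big((k^2/t)\sqrt{\log 2k}\big)$ in time $n^{t+O(1)}$.*

*All implied constants are absolute.*

*Proof* We show that $R\subseteq U$ throughout. Assume this at the start of a pass. By Lemma 2 and Lemma 3(a), $W$ stays light. By Lemma 3(b), the while loop cannot stop before $W\subseteq U$.

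Suppose that $W$ is not $t$-stable. By Lemma 4(b), an edge of $G_W$ missing from $G_{W\cup T}$ is also missing from $G_{W\cup(T\cap U)}$. The minimality of $T$ gives $T\subseteq U$, so the new $R$ lies in $U$. It strictly contains the old one, because $R\subseteq W$ and $T\neq\emptyset$. Hence there are at most $n+1$ passes.

In the last pass, Lemma 5 supplies the decomposition. Variables removed by the while loop have families of size at most $k\le k^2/t$. Each later tail $W'$ satisfies $G_{W'}=G_W\langle W'\rangle$ by Lemma 4(a), so the remaining families have size at most $k^2/t$. The output is an I-map by Lemma 1.

A pass uses $O(n^3)$ tests for the blanket graphs and $O(n^{t+1})$ tests for the sets $T$ of size less than $t$. When $t=1$ there is only one pass. In all cases the total is $O(n^{t+2})$.

Only the tree decomposition can take more than $n^{t+O(1)}$ time. If bags of size $b$ suffice, they can be found in time $2^{O(b^3)}n$ [Bodlaender, 1996]. Bags of size $2b$ can be found in time $2^{O(b)}n$ [Korhonen, 2021], and bags of size $O(b\sqrt{\log 2b})$ in polynomial time [Feige *et al.*, 2008]. □

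**Remark 2** The value of $k$ need not be known. One can try $k=t,t+1,\dots$ and discard each run that fails to deliver the promised width. The run with $k=\max(t,w(\mathcal P))$ succeeds.

The rest of this section shows that the trade-off is unavoidable. Let $t\ge1$ and $k\ge3(t+1)$, and put

$$g=\Big\lfloor\frac{k}{t+1}\Big\rfloor,\qquad \lambda(k,t)=\frac{(k-1)g}{2}.$$

Since $g\ge 3k/(8t)$ and $k-1\ge5k/6$, we have $\lambda(k,t)>k^2/(7t)$.

Take a grid $A$ of observed variables with $g$ rows $A_1,\dots,A_g$ and $k-1$ columns. For each row, take a further set $X_i=\{x_{i1},\dots,x_{iN}\}$ of observed variables, where $N\ge t$. A *secret* is a $t$-element set $Y\subseteq\{1,\dots,N\}$, and we write $Y_i=\{x_{il}:l\in Y\}$. The DAG $D_Y$ has no latent nodes, and has only the following arcs.

- Each pair of nodes in a common column is the parent set of a selection node.
- Each pair in $Y_i\times A_i$ is the parent set of a selection node.
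- Each node of $X_i\setminus Y_i$ has parent set $A_i$.

Let $F$ be the graph in which each row and each column is a clique, and each node of $X_i$ is joined to all of $A_i$. It does not depend on $Y$. We say that $W$ *reveals* row $i$ if $W\cap X_i=Y_i$. Let $F^W$ be $F[A\cup W]$ with the edges inside revealed rows deleted.

**Lemma 6** *If $\mathcal P$ is faithful to $D_Y$, then $G_W=F^W\langle W\rangle$ for every $W\subseteq V$.*

*Proof* The graph $M_W$ consists of the column cliques, all edges between $Y_i$ and $A_i$, and a clique on $A_i\cup\{x\}$ for each $x\in(W\cap X_i)\setminus Y_i$.

A node of $Y_i\setminus W$ has neighbour set $A_i$. Deleting it and making $A_i$ a clique does not change the torso on $W$. After all such deletions, row $A_i$ is a clique if $W\cap X_i\ne Y_i$ and has no edges otherwise. The resulting graph is $F^W$. □

**Lemma 7** *If $\mathcal P$ is faithful to $D_Y$, then $w(\mathcal P)\le k$. In every ordering of width less than $\lambda(k,t)$, the last $t$ nodes of some $X_i$ are exactly $Y_i$.*

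*Proof* First eliminate the nodes of the sets $X_i\setminus Y_i$. Each has blanket $A_i$, so its family has size $k$. Then eliminate $A$ one column at a time, and finally the sets $Y_i$. By Lemma 6, each of these families lies within one column together with $\bigcup_iY_i$. Its size is at most $g+gt\le k$.

Now take an ordering in which no $Y_i$ forms the last $t$ nodes of $X_i$. Then no tail $W$ reveals a row, so $F^W$ always contains $F[A]$.

Consider the first moment at which the eliminated nodes of $A$ induce, in $F[A]$, a component $C$ that meets more than $g/2$ rows. Let $v\in C$ be the node just eliminated. Every node of $A\setminus C$ adjacent to $C$ is still uneliminated, and is joined to $v$ through $C$. By Lemma 6, it belongs to the family of $v$. We count this family column by column.

- A column that avoids $C$ contributes its nodes in the rows met by $C$. There are more than $g/2$ of them.
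- In a column that meets $C$, the nodes eliminated before $v$ form a clique. By the choice of $v$, there are at most $g/2$ of them. Every other node of the column is $v$ or an uneliminated neighbour of $C$.

Each of the $k-1$ columns contributes at least $g/2$ nodes. Hence the width is at least $\lambda(k,t)$. □

The graph $F[A]$ is a rook's graph, whose large treewidth is known [Lucena, 2007]. The idea of hiding an independence behind one untested conditioning set appears, for fully observed DAGs, in [Franquesa Monés *et al.*, 2026].

**Theorem 2** *Let $t\ge1$, $k\ge3(t+1)$ and $N=\lfloor n/g\rfloor-k+1\ge t$. Suppose that a randomized algorithm makes at most $Q$ tests. Suppose also that, for every selection-faithful $\mathcal P$ on $n$ binary variables with $w(\mathcal P)\le k$, it returns an I-map of width less than $\lambda(k,t)$ with probability at least $1/2$. Then*

$$Q\ge\frac1{2g}\binom Nt-1.$$

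*For fixed $k$ and $t$, this is $\Omega(n^t)$.*

*Proof* Add isolated nodes to $D_Y$ and $F$ so that there are $n$ observed variables. This affects neither lemma.

We first check that a faithful binary distribution exists. By [Meek, 1995], if $Z\cup S$ does not d-separate $X$ from $X'$, then some binary parameters make them dependent given $Z$ and some value of $S$. By relabelling states, this value can be taken to be all ones. Each unwanted independence is thus a non-trivial polynomial condition on the parameters. For generic parameters, the distribution of $V$ given $S=\mathbf 1$ is faithful.

Choose $Y$ uniformly and fix the random choices of the algorithm. Simulate it for up to $Q$ tests, answering a test on variable set $W$ by (2) with the graph $F[A\cup W]\langle W\rangle$. This simulation does not depend on $Y$.

Each tested set reveals a row for at most $g$ secrets. For every secret that is never revealed, Lemma 6 shows that the real run equals the simulated one. By Lemmas 1 and 7, the simulated output is a successful answer for at most $g$ secrets. The success probability is therefore at most $g(Q+1)/\binom Nt$. □

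Theorem 2 leaves open whether the numerical values of the distribution could help. The next theorem shows that a bound of the same form applies to all algorithms. The randomized ETH states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

**Theorem 3** *Assume the randomized ETH. There are constants $\delta>0$ and $t_0$ such that, for all fixed $t\ge t_0$ and $k\ge3(t+1)$, no randomized algorithm solves the following problem with probability at least $1/2$ in time $O(L^{\delta t})$. The input is the rational precision matrix, of total length $L$ bits, of a selection-faithful Gaussian $\mathcal P$ with $w(\mathcal P)\le k$. The output is an I-map of width less than $\lambda(k,t)$.*

The reduction that proves it is given in the appendix.

**Corollary 1** *For selection-faithful distributions with $w(\mathcal P)\le k$, width $k^2$ is attainable with $O(n^3)$ tests. For no function $f$ can width $o(k^2)$ be guaranteed with $f(k)n^{O(1)}$ tests. Under the randomized ETH, it cannot be guaranteed in time $f(k)L^{O(1)}$ from a Gaussian precision matrix either.*

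*Proof* The first statement is Theorem 1 with $t=1$. For the others, fix $t$ large enough in terms of the exponent of the polynomial. For large $k$, a guarantee of $o(k^2)$ is below $k^2/(7t)$. This contradicts Theorem 2 or Theorem 3. □

For binary variables, a family of size $b$ needs a table with $2^b$ entries. Balancing tests against table entries gives the overall cost of learning.

**Corollary 2** *Consider selection-faithful distributions on $n$ binary variables with $w(\mathcal P)\le k$, where $\sqrt{\log n}\le k\le n^{1/4}$ and $n$ is sufficiently large. An I-map can be found for which the time, the number of tests and the total table size are all $2^{O(k\sqrt{\log n})}$. For some absolute $c>0$, no algorithm using at most $2^{ck\sqrt{\log n}}$ tests finds an I-map with at most $2^{ck\sqrt{\log n}}$ table entries with probability at least $1/2$ on every such input.*

*Proof* Take $t=\lceil k/\sqrt{\log n}\rceil$. Both $t\log n$ and $k^2/t$ are $\Theta(k\sqrt{\log n})$. The upper bound follows from the version of Theorem 1 with width $2k^2/t$.

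For large $n$, we have $k\ge3(t+1)$ and $N\ge n/(2g)$. Since $gt\le n^{1/4}$,

$$\frac1{2g}\binom Nt\ge\frac1{2g}\Big(\frac{n}{2gt}\Big)^t\ge\Big(\frac{\sqrt n}{4}\Big)^t.$$

By Theorem 2, it takes $2^{\Omega(t\log n)}$ tests to avoid a table with at least $2^{k^2/(7t)}$ entries. □

Networks with tables of polynomial size have width $O(\log n)$. Taking $k=\Theta(\log n)$ gives the cost $n^{\Theta(\sqrt{\log n})}$ stated in the introduction.

## 5 Conclusion

Under selection bias, exact Markov blankets need not be consistent with any DAG. For faithful distributions, we have shown that elimination still yields a representing Bayesian network of width at most $k^2$ with $O(n^3)$ tests, where $k$ is the optimal width. Spending $O(n^{t+2})$ tests divides this bound by $t$, for $t\le k$. The trade-off is optimal up to a constant factor in the width and an additive constant in the exponent.

All results assume exact tests or an exact precision matrix, and we give no finite-sample guarantee. The leading constant of the width also remains open. When $t$ and $k/t$ are large, it lies between $1/2$ and $1$.

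## 6 Appendix

### 6.1 A faithful Gaussian that hides the secret

Let $s_1,\dots,s_N$ and $\tau$ be positive integers, and put $\sigma=\sum_ls_l$. On the $n=g(k-1+N)$ variables $A\cup\bigcup_iX_i$, define a symmetric matrix $\Theta$ as follows.

| Position | Entry |
|---|---|
| diagonal at $x_{il}$ | $1/s_l$ |
| diagonal at $a\in A$ | $\sigma+z_a$ |
| between $X_i$ and $A_i$ | $1$ |
| distinct nodes of one column | $1$ |
| distinct nodes of one row | $\sigma-\tau$ |
| elsewhere | $0$ |

The $z_a$ are chosen independently and uniformly from the first $16^n$ integers above $k\tau+g$. Constructing $\Theta$ does not require knowing a secret. The proof below uses the expansion of minors along paths, as in [Lněnička and Matúš, 2007].

**Lemma 8** *The matrix $\Theta$ is positive definite. Suppose that exactly one set $Y$ satisfies $\sum_{l\in Y}s_l=\tau$, and that $|Y|=t$. Then, with probability at least $3/4$, the Gaussian with precision matrix $\Theta$ is faithful to $D_Y$.*

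*Proof* Marginalization takes a Schur complement of the precision matrix. Marginalizing $x_{il}$ subtracts $s_l$ from every entry of the block $A_i\times A_i$ and changes nothing else. Marginalizing all the $x_{il}$ leaves diagonal entries $z_a$, row entries $-\tau$ and column entries $1$. This matrix is strictly diagonally dominant with positive diagonal, so $\Theta$ is positive definite.

Fix $W$, and let $\Theta^W$ be the precision matrix of the marginal on $A\cup W$. Its entry between distinct nodes of row $i$ is

$$\sum_{l:\,x_{il}\in W}s_l-\tau.$$

This vanishes exactly when $W$ reveals row $i$. Hence the non-zero off-diagonal entries of $\Theta^W$ are the edges of $F^W$. They do not depend on $z$, and the diagonal entry at $a\in A$ is $z_a$ plus a constant.

Put $J=A\setminus W$. Distinct $u,v\in W$ are independent given the rest of $W$ exactly when the minor of $\Theta^W$ with rows $\{u\}\cup J$ and columns $\{v\}\cup J$ vanishes. This minor is a multilinear polynomial in the $z_a$ with $a\in J$.

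Every non-zero term of its expansion contains the entries along a $u$–$v$ path of $F^W$ with interior in $J$. If there is no such path, the polynomial is zero. Otherwise, take a shortest one, with interior $I$. It is the only $u$–$v$ path within $I\cup\{u,v\}$. So the coefficient of $\prod_{a\in J\setminus I}z_a$ is, up to sign, the product of the entries along this path, which is not zero.

There are at most $n^22^n$ such polynomials, each of degree at most $n$. A non-zero one vanishes at our random point with probability at most $n/16^n$ [Schwartz, 1980]. Hence, with probability at least $1-n^3/8^n\ge3/4$, every blanket graph of the Gaussian equals $F^W\langle W\rangle$. The proof of Lemma 6 shows that these are the graphs prescribed by d-separation in $D_Y$. Equivalence (2) holds for every non-degenerate Gaussian, so faithfulness follows. □

### 6.2 Reduction of Subset Sum to learning a network of small width

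*Proof of Theorem 3* An instance of Subset Sum consists of positive integers $b_1,\dots,b_r$ and a target $b^*$, each of $O(r)$ bits. Under the randomized ETH, there is a constant $c>0$ such that no bounded-error algorithm solves it in time $O(2^{cr})$. This follows from the sparsification lemma [Impagliazzo *et al.*, 2001] and the textbook reduction from 3-SAT. Put $\delta=c/4$ and $t_0=\lceil5/c\rceil$. Suppose that the algorithm in the theorem exists for some fixed $t\ge t_0$ and $k\ge3(t+1)$.

Give the items independent uniform weights $\omega_e\in\{1,\dots,2r\}$. If a solution exists, then with probability at least $1/2$ exactly one solution has minimum weight [Mulmuley *et al.*, 1987]. We carry out the following steps for every guess $\omega^*\in\{0,\dots,2r^2\}$ of that weight.

Split the items into $t$ groups of size at most $\lceil r/t\rceil$, in the manner of [Pătraşcu and Williams, 2010]. Let $N\le t2^{\lceil r/t\rceil}$ be the number of pairs $(h,E)$ in which $h\in\{1,\dots,t\}$ and $E$ is a subset of group $h$. Choose an $O(r)$-bit integer $\Gamma$ larger than $b^*$, $2r^2$ and $N(1+\sum_eb_e+\sum_e\omega_e)$. Define

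$$s_{h,E}=\sum_{e\in E}b_e+\Gamma\sum_{e\in E}\omega_e+\Gamma^{h+1},\qquad \tau=b^*+\Gamma\omega^*+\sum_{h=1}^t\Gamma^{h+1}.$$

No sum of these numbers has a carry in base $\Gamma$. So a subset with sum $\tau$ takes exactly one number from each group, and such subsets correspond bijectively to the solutions of weight $\omega^*$.

Build $\Theta$ from these numbers, and run the assumed algorithm up to its time bound. If it returns a DAG, order the nodes with children before parents. Accept if, for some $i$, the numbers of the last $t$ nodes of $X_i$ sum to $\tau$.

An instance with no solution is never accepted. For a solvable instance, isolation succeeds with probability at least $1/2$. For the correct guess, Lemma 8 then gives faithfulness with probability at least $3/4$, and Lemma 7 gives $w(\mathcal P)\le k$. The algorithm then succeeds with probability at least $1/2$, in which case we accept by Lemmas 1 and 7. A constant number of repetitions gives bounded error.

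Since $k$ and $t$ are fixed, $n=\Theta(2^{r/t})$. The matrix has length $L=O(n^3)$ and can be built in time $O(n^4)$. The total time is

$$O\big(r^2(2^{4r/t}+2^{3\delta r})\big)=O(2^{cr}),$$

which contradicts the choice of $c$. □
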